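# Coded Video Delivery with Asynchronous Demands and Empty Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

In the streaming model of Yang, Mohammadi Amiri and Gündüz, users join at random times and leave according to audience retention rates, and all coding gains come from the caches. We ask what coding can achieve when the caches are empty, but each user keeps the transmissions it hears while watching. For every demand pattern known in advance, the minimum total transmission over all codes, linear or not, is given by a polynomial-size linear program and is attained by a linear code. For Poisson arrivals and a large library, this yields the optimal offline rate in closed form for two-chunk videos, and its light-traffic expansion for any fixed number of chunks. We also give an online scheme, which knows neither future arrivals nor departures. In the limit of many equally popular, finely divided videos that are watched to the end, its rate per video is strictly below the classical stream-merging bound $\ln(1+\Lambda)$, where $\Lambda>0$ is the mean number of concurrent viewers of a video. A lower bound on the online rate is also proved, although the exact online optimum remains open.

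## I. Introduction

Coded caching [2] serves several different demands with one transmission, because each user can cancel the unwanted terms using its cache. Yang, Mohammadi Amiri and Gündüz [1] brought this idea to a setting in which users start videos asynchronously and abandon them according to an *audience retention rate*. In their numerical results asynchrony is a handicap, which larger caches are needed to overcome. Their users decode each chunk from the current slot alone, so with empty caches every requested chunk is simply sent in the clear.

However, asynchrony also creates side information. A user who reaches the $j$th chunk has been on the shared link for $j$ slots, and users who joined at different times have heard different things. This paper asks: *can asynchrony take the place of the caches as a source of coding gain, and what is the best rate if it does?*

The uncoded version of the question is classical. Eager, Vernon and Zahorjan [5] showed that a video with Poisson arrivals needs $\ln(1+\Lambda)$ streams, and this is the standard benchmark for stream merging. Feng, Chen and Liu [6] extended it to libraries, prefix caches and random departures, treating the videos separately. These arguments count uncoded retransmissions. Engebretsen and Sudan [7] proved a converse that allows coding, but for periodic broadcasting, where a user may join at every instant. Asynchronous coded delivery is studied in [3] and [4], with gains that come from the caches. In particular, [4] gives an offline linear program for a restricted class of XOR schemes. The offline problem below is also a network coding problem on a combination network. Such networks are studied in [8] for two nested messages, whereas here the number of messages is arbitrary and each receiver observes consecutive links.

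We obtain the following results, all for empty caches and users who keep what they hear.

- For every demand pattern known in advance, we determine the minimum total transmission exactly (Theorems 1 and 4).
- For Poisson arrivals and a large library, we evaluate the offline optimum for two-chunk videos with arbitrary popularities and retention rates. For longer videos we find its light-traffic expansion (Corollary 2).
- We give an online scheme for Poisson arrivals with arbitrary retention rates (Theorem 3). For many equally popular, finely divided videos with full retention, it beats the bound of [5] at every $\Lambda>0$. The saving tends to $1-\gamma\approx0.42$ streams per video as $\Lambda\to\infty$, where $\gamma$ is Euler's constant (Corollary 1).
- We prove an online lower bound, which shows that the light-traffic offline gain requires knowledge of the future (Theorem 6).

The constructions borrow three standard tools: minimal-span bases from trellis theory [9], the relation between generic rank and matchings [10], and random linear coding [11].

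Section II describes the model. Section III presents the delivery schemes and their rates, and Section IV the lower bounds. Section V gives numerical values, and Section VI concludes. The longer proofs are in the Appendices.

*Notations:* We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$, $X_{a:b}=(X_a,\dots,X_b)$ and $y^+=\max\{y,0\}$. For a weight function $\mu$ and a set $\Omega$, $\mu(\Omega)$ is the total weight of $\Omega$. Constants in $O(\cdot)$ are absolute. A term $o(N)$ refers to $N\to\infty$ with $B$ fixed, uniformly in the other parameters. We set $0\log_2(1/0)=0$.

## II. System Model

As in [1], a server holds $N$ independent, uniformly distributed files of $F$ bits. File $i$ consists of $B$ equal chunks $W_{i1},\dots,W_{iB}$. Lengths and entropies are normalized by $F/B$. In slot $t$ the server sends a message $X_t$ over an error-free shared link.

A user who *joins in slot* $s$ requests the first chunk of its file in slot $s$. Unless it has left, it requests the $j$th chunk in slot $s+j-1$. The caches are empty. In contrast to [1], the user may decode the $j$th chunk from all of $X_{s:s+j-1}$, and we call $[s:s+j-1]$ a *window* of that chunk. A *demand pattern* $\mathbf d$ is a finite set of (chunk, window) pairs, and $n(\mathbf d)$ is the number of distinct chunks in it. Common randomness is allowed, and headers whose size does not grow with $F$ are free.

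**Definition 1.** $L^*(\mathbf d)$ is the infimum of the expected total length of the messages, over all schemes in which every chunk is recovered from each of its windows in $\mathbf d$ with error probability tending to zero as $F\to\infty$.

For average rates, the numbers of users joining in different slots are independent and Poisson with mean $\lambda$. Each user independently picks file $i$ with probability $p_i$, and then reaches chunk $j$ with probability $p_{ij}$, where $1=p_{i1}\ge\dots\ge p_{iB}$ are the retention rates. Put
$$\lambda_{ij}=\lambda p_ip_{ij},\qquad \pi_{ij}=1-e^{-\lambda_{ij}},\qquad x_{ij}=(j-1)\lambda_{ij}.$$
A window of $W_{ij}$ starts in a given slot with probability $\pi_{ij}$, independently across slots and files. Chunks with $\lambda_{ij}=0$ are ignored.

Let $\mathbf d_T$ be the pattern of the users who join in $[T]$. The optimal *offline* rate is
$$R^*_{\rm off}=\limsup_{T\to\infty}\frac1T\,\mathbb E L^*(\mathbf d_T).$$
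The optimal *online* rate $R^*_{\rm on}\ge R^*_{\rm off}$ is defined in the same way, using only schemes in which $X_t$ and its length depend on the pattern through the requests made up to slot $t$.

**Remark 1.** With slot-by-slot decoding as in [1], the optimal rate with empty caches is $\sum_{i,j}\pi_{ij}$. If users keep what they hear but delivery is uncoded, each bit must be sent in each of its windows, and it is optimal to send it as late as possible. Transmissions of $W_{ij}$ are then $j-1+1/\pi_{ij}$ slots apart on average. The best uncoded rate, online or offline, is therefore
$$R_{\rm unc}=\sum_{i,j}\frac{\pi_{ij}}{1+(j-1)\pi_{ij}}.\tag{1}$$
This is the slotted form of the bounds in [5], [6].

## III. Coded Delivery with Empty Caches

### A. Offline Delivery

Let all windows lie in $[T]$. List the windows of chunk $c$ as $[s_1:u_1],[s_2:u_2],\dots$, with both endpoints strictly increasing. We use the following terms.

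- The $k$th *link* of $c$ is the interval $[s_k:u_{k+1}]$.
- *Cut* $t$ separates slots $t$ and $t+1$. The set $\mathcal C_t$ consists of the chunks that have a window inside $[t]$ and a window inside $[t+1:T]$.
- An *arc* is a pair of slots $(s,u)$ with $s<u$. It *crosses* cut $t$ if $s\le t<u$.
- For $c\in\mathcal C_t$, $\Gamma_t(c)$ is the set of arcs that cross cut $t$ and lie inside some link of $c$. It always contains $(t,t+1)$.

Define
$$\Phi(\mathbf d)=\min_{\mu\ge0}\sum_{s<u}\mu(s,u)\quad\text{s.t.}\quad \mu\Big(\bigcup_{c\in\mathcal C}\Gamma_t(c)\Big)\ge|\mathcal C|\quad\text{for all }t\text{ and }\mathcal C\subseteq\mathcal C_t.\tag{2}$$
An arc represents redundancy between two slots. By Hall's theorem, (2) says that at each cut the chunks of $\mathcal C_t$ can be fractionally matched to arcs in their sets $\Gamma_t(c)$. Taking these matchings as variables gives a linear program of size polynomial in $T$ and $n(\mathbf d)$. The coding gain arises because one arc may serve different chunks at different cuts.

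**Algorithm 1: Arc-coded delivery (ACD).**

1. Take a rational optimal $\mu$ and an integer $K$ such that $K\mu$ is integral. Split each chunk into $K$ pieces, and treat each piece as a chunk with the same windows. Form a multiset $\mathcal A$ with $K\mu(s,u)$ copies of each arc $(s,u)$.
2. Over a field with more than $T$ elements, take a vector space with one coordinate for each chunk and one for each element of $\mathcal A$. Assign to the $k$th window of $c$ a vector $v_{c,k}$, where $v_{c,1}$ is the unit vector of $c$ and $v_{c,k+1}=v_{c,k}+z_{c,k}$. Here $z_{c,k}$ is a generic vector supported on the arcs inside the $k$th link of $c$.
3. Let $U_t$ be the span of the vectors whose windows lie in $[t]$, and $V_t$ the span of those whose windows lie in $[t+1:T]$. Choose a basis $\mathcal B_t$ of $U_t$ modulo $U_{t-1}$ greedily, first from $U_t\cap V_{t-1}$, then from $U_t\cap V_{t-2}$, and so on down to $U_t\cap V_0=U_t$.
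4. In slot $t$, send $\mathrm{val}(y)=\sum_c y_cW_c$ for each $y\in\mathcal B_t$. The arc coordinates are ignored in this sum.

**Theorem 1.** *For every demand pattern $\mathbf d$ known in advance, ACD satisfies all demands without error, using total length at most $n(\mathbf d)+\Phi(\mathbf d)$.*

*Proof.* See Appendix A. ∎

### B. Online Delivery

The online scheme treats each chunk index $j$ separately and codes across files. It uses thresholds $\theta_{ij}\in[0:j-1]$ and integers $K_j$. The server *marks* certain slots for each chunk, beginning with a fictitious mark in slot $0$.

**Algorithm 2: Threshold-coded delivery (TCD), for slot $t$ and index $j$.**

1. For each $i$, let $f$ be the last slot marked for $W_{ij}$. Mark $t$ for $W_{ij}$ if either
   - (a) a user joins file $i$ in slot $t$ and $t-f\le\theta_{ij}$, or
   - (b) $W_{ij}$ is requested in slot $t$ and $t-f\ge j$.
2. Send $K_j$ random linear combinations of the $j$th chunks marked in slot $t$.
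3. View the combinations sent in Step 2 during $[t-j+1:t]$ as equations in all the $j$th chunks marked during those slots. Send just enough of these chunks uncoded to make the system uniquely solvable.

By rule (b), every window of a chunk contains a mark for it. Step 3 then guarantees decoding. The scheme uses no information about future arrivals or departures.

### C. Example

Let $N=B=2$. Users join file 1 in slots 1 and 3, and file 2 in slots 2 and 4, and nobody leaves early. The first chunks take four transmissions. Chunk $W_{12}$ has windows $[1:2]$ and $[3:4]$, and $W_{22}$ has windows $[2:3]$ and $[4:5]$. Uncoded delivery therefore needs four more transmissions. Three suffice with coding:
$$\text{slot 2: }W_{12},\qquad\text{slot 3: }W_{12}\oplus W_{22},\qquad\text{slot 4: }W_{22}.$$
The user who joined in slot 2 removes the interference in slot 3 using the preceding message. The user who joined in slot 3 removes it using the following message. In terms of (2), a single arc $(2,4)$ serves $W_{12}$ at cut 2 and $W_{22}$ at cut 3.

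### D. Average Delivery Rate

A given set of $u$ consecutive slots contains a window of $W_{ij}$ with probability $g_{ij}(u)=1-e^{-\lambda_{ij}(u-j+1)^+}$. Define
$$r_{ij}=\sum_{k\ge0}\frac{g_{ij}(2^k)^2}{2^{k+1}}.\tag{3}$$
For $j=1$ the series telescopes to $\pi_{i1}$.

**Theorem 2.** *Consider Poisson arrivals with arbitrary popularities and retention rates.*

*(i) If $B=2$, then $R^*_{\rm off}\le\sum_{i,j}r_{ij}+o(N)$.*

*(ii) For any $B$, if all $x_{ij}\le1/8$, then*
$$R^*_{\rm off}\le\sum_{i,j}\pi_{ij}\Big(1-x_{ij}\log_2\frac1{x_{ij}}+O(x_{ij})\Big)+o(N).$$

*Proof.* See Appendix B. ∎

For the online scheme, let $\eta_i(\theta)=\sum_{k=1}^{\theta}e^{k\lambda_{i1}}$ and
$$R_{ij}(\theta)=\frac1j\cdot\frac{\eta_i(\theta)+j-\theta}{\eta_i(\theta)+j-1+1/\pi_{ij}}.\tag{4}$$

**Theorem 3.** *For Poisson arrivals and any thresholds $\theta_{ij}\in[0:j-1]$, TCD with $K_j=\lceil\sum_iR_{ij}(\theta_{ij})\rceil$ gives*
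$$R^*_{\rm on}\le\sum_{i,j}R_{ij}(\theta_{ij})+B\big(1+\sqrt{BN}\big).$$

*Proof.* See Appendix C. ∎

**Remark 2.** $R_{ij}(0)$ is the uncoded term in (1). A direct comparison shows that $R_{ij}(1)<R_{ij}(0)$ exactly when $1-\pi_{i1}>(1-\pi_{ij})/(1+(j-1)\pi_{ij})$. With full retention this holds for every $j\ge2$ and every arrival rate.

**Corollary 1.** *Let $p_i=1/N$, $p_{ij}=1$ and $\lambda=N\Lambda/B$, with $\Lambda>0$ fixed. Let $\omega(x)$ be the solution of $\omega e^\omega=x$. Then*
$$\limsup_{B\to\infty}\ \limsup_{N\to\infty}\frac{R^*_{\rm on}}N\le J(\Lambda):=\int_0^\Lambda\frac{1-e^{-\omega(x)}}x\,dx<\ln(1+\Lambda).$$
*Moreover, $J(\Lambda)=\ln\Lambda-(1-\gamma)+o(1)$ as $\Lambda\to\infty$.*

*Proof.* Put $\delta=\Lambda/B$ and $x=j\delta$, and fix $\epsilon>0$. For $x<\epsilon$ use threshold $0$, at a total cost of at most $\epsilon$ per file. Otherwise use $\theta=\lfloor\omega(x)/\delta\rfloor$, which is less than $j$ because $\omega(x)<x$. As $\delta\to0$ we have $\delta\eta_i(\theta)\to e^\omega-1$, uniformly for $x\in[\epsilon,\Lambda]$. Hence
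$$jR_{ij}(\theta)\to\frac{e^\omega-1+x-\omega}{e^\omega+x}=1-e^{-\omega}.$$
The sum over $j$ is a Riemann sum, and letting $\epsilon\to0$ gives $J(\Lambda)$.

Since $e^\omega<1+\omega e^\omega=1+x$, the integrand is less than $1/(1+x)$. Finally, substitute $x=\tau e^\tau$ and put $w=\omega(\Lambda)$. Then
$$J(\Lambda)=\int_0^w(1-e^{-\tau})(1+1/\tau)\,d\tau=w+\ln w+\gamma-1+o(1),$$
and $w+\ln w=\ln\Lambda$. ∎

## IV. Lower Bounds

The first bound shows that ACD is optimal on every instance.

**Theorem 4.** *For every demand pattern $\mathbf d$, and over all linear and nonlinear codes,*
$$L^*(\mathbf d)=n(\mathbf d)+\Phi(\mathbf d).$$

*Proof.* Theorem 1 gives one direction. For the other, any code yields an asymptotically feasible point of (2), namely $\mu(s,u)=I(X_s;X_u\mid X_{s+1:u-1})$. The details are in Appendix D. ∎

**Remark 3.** Theorem 4 does not require the windows of a chunk to have equal lengths. For arbitrary intervals, first discard each window that contains another window of the same chunk. The remaining windows have strictly increasing endpoints, which is all the proofs use.

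**Theorem 5.** *For Poisson arrivals and every $N$ and $B$, $R^*_{\rm off}\ge\sum_{i,j}r_{ij}$.*

*Proof.* Take a dyadic interval $[a2^{k+1}+1:(a+1)2^{k+1}]$ inside $[T]$, and let $t$ be its middle cut. Let $\mathcal C$ be the set of chunks with a window in each half, so that $\mathbb E|\mathcal C|=\sum_{i,j}g_{ij}(2^k)^2$. For $c\in\mathcal C$, every arc of $\Gamma_t(c)$ runs from the left half to the right half. By (2), the arcs between the two halves have weight at least $|\mathcal C|$.

Different dyadic intervals give disjoint sets of arcs, so
$$\mathbb E\Phi(\mathbf d_T)\ge\sum_{k\ge0}\Big\lfloor\frac T{2^{k+1}}\Big\rfloor\sum_{i,j}g_{ij}(2^k)^2.$$
Apply Theorem 4, divide by $T$, and let $T\to\infty$. ∎

**Corollary 2.** *Consider Poisson arrivals with arbitrary popularities and retention rates. If $B=2$, then*
$$R^*_{\rm off}=\sum_{i=1}^N\Bigg[\pi_{i1}+\sum_{k\ge1}\frac{\big(1-(1-\pi_{i2})^{2^k-1}\big)^2}{2^{k+1}}\Bigg]+o(N).$$
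*For any $B$, if all $x_{ij}\le1/8$, then*
$$R^*_{\rm off}=\sum_{i,j}\pi_{ij}\Big(1-x_{ij}\log_2\frac1{x_{ij}}+O(x_{ij})\Big)+o(N).$$

*Proof.* Combine Theorems 2 and 5 with estimate (9) in Appendix B. ∎

By (1), uncoded delivery saves a fraction of about $x_{ij}$ on chunk $W_{ij}$ in light traffic. Offline coding multiplies this saving by about $\log_2(1/x_{ij})$. The next bound limits what is possible without foresight.

**Theorem 6.** *For Poisson arrivals and every $N$ and $B$, with $\pi_{\max}=\max_{i,j}\pi_{ij}$,*
$$R^*_{\rm on}\ge\frac{\sum_{i,j}\pi_{ij}}{1+2(B-1)\pi_{\max}}.$$

*Proof.* See Appendix E. ∎

**Remark 4.** Fix $B\ge2$, let all $\lambda_{ij}=\delta$, and let $N\to\infty$. As $\delta\to0$, the optimal offline scheme saves a fraction $(\frac12+o(1))(B-1)\delta\log_2(1/\delta)$ of the rate $\sum_{i,j}\pi_{ij}$. No online scheme saves a fraction larger than $2(B-1)\delta$.

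## V. Numerical Results

The tables evaluate the formulas above, for equally popular files with full retention and $N\to\infty$.

**Table I.** Rate per file for $B=2$, excluding the term $\pi$ for the first chunk.

| $\pi$ | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|
| Slot-by-slot decoding | 0.1000 | 0.2500 | 0.5000 | 0.7500 |
| Best uncoded rate (1) | 0.0909 | 0.2000 | 0.3333 | 0.4286 |
| TCD (online, $\theta=1$) | 0.0872 | 0.1842 | 0.3000 | 0.3947 |
| Offline optimum | 0.0785 | 0.1660 | 0.2822 | 0.3867 |

**Table II.** Streams per file as $B\to\infty$.

| $\Lambda$ | 1 | 3 | 10 | 100 |
|---|---|---|---|---|
| Uncoded bound $\ln(1+\Lambda)$ | 0.693 | 1.386 | 2.398 | 4.615 |
| TCD, $J(\Lambda)$ | 0.630 | 1.228 | 2.124 | 4.224 |

In Table I, the online scheme obtains most of the offline coding gain at the two higher loads. In Table II, it is about 11% below the uncoded bound at $\Lambda=3$ and $\Lambda=10$.

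## VI. Conclusions

Asynchronous demands allow coding gains without any placement phase, provided that users buffer the shared link while they watch. The offline problem has an exact solution for every demand pattern, and linear codes are optimal. For large libraries, an online threshold rule already falls below the stream-merging bound. We have not determined the exact online rate, nor a closed form for the offline rate when $B\ge3$.

## Appendix A: Proof of Theorem 1

After Step 1, the constraints of (2) are Hall's condition for the pieces and the multiset $\mathcal A$. Thus, for each $t$, the chunks $c\in\mathcal C_t$ can be matched to distinct elements of $\mathcal A$ lying in $\Gamma_t(c)$.

*Choice of coefficients.* Fix a cut $t$. Let $v_c^-$ be the vector of the last window of $c$ inside $[t]$, and $v_c^+$ that of its first window inside $[t+1:T]$, when these exist. For $c\in\mathcal C_t$, the difference $v_c^+-v_c^-$ is the sum of the $z_{c,k}$ over the links of $c$ that contain both $t$ and $t+1$. Let $M_t$ be the matrix whose rows are these differences, restricted to the arcs that cross cut $t$.

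Treat the entries of the $z_{c,k}$ as indeterminates. Row $c$ of $M_t$ is nonzero exactly on $\Gamma_t(c)$, and different entries involve disjoint sets of indeterminates. The matching therefore gives a nonzero minor of order $|\mathcal C_t|$. The product of these minors over all cuts has degree less than $T$ in each indeterminate. We can thus choose field values for which every $M_t$ has independent rows. This is the meaning of "generic" in Step 2.

*Claim: $U_t\cap V_t=\{0\}$.* Let $y\in U_t\cap V_t$ have chunk coordinates $y_c$. Since $y\in U_t$,
$$y=\sum_cy_cv_c^-+z^-,$$
where $z^-$ is supported on arcs inside $[t]$. Since $y\in V_t$,
$$y=\sum_cy_cv_c^++z^+,$$
where $z^+$ is supported on arcs inside $[t+1:T]$. A coordinate $y_c$ can be nonzero only if $c\in\mathcal C_t$.

Subtract the two expressions and restrict to the arcs that cross cut $t$. The rows of $M_t$ are independent, so every $y_c$ is zero. Then $y=z^-=z^+$, and these two vectors have disjoint supports. Hence $y=0$.

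*Decoding.* We show by induction on $u\ge s-1$ that
$$U_u\cap V_{s-1}\subseteq\mathrm{span}(\mathcal B_s\cup\dots\cup\mathcal B_u).$$
The case $u=s-1$ is the claim. Let $u\ge s$ and $y\in U_u\cap V_{s-1}$. By the greedy choice, $y$ is a combination of vectors in $\mathcal B_u\cap V_{s-1}$ plus an element of $U_{u-1}$. That element also lies in $V_{s-1}$, so the induction hypothesis applies to it.

If the $k$th window of $c$ is $[s:u]$, then $v_{c,k}\in U_u\cap V_{s-1}$. By linearity, $W_c=\mathrm{val}(v_{c,k})$ is a combination of the packets sent during $[s:u]$.

The number of packets is $\dim U_T\le Kn(\mathbf d)+K\Phi(\mathbf d)$, and each has length $1/K$. ∎

## Appendix B: Proof of Theorem 2

We first construct shift-invariant arc weights that satisfy (2) in expectation for one chunk. We then add these weights over the library.

### 1) Auxiliary functions

Fix a chunk $W_{ij}$ with $j\ge2$, and write
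$$d=j-1,\quad\beta=\lambda_{ij},\quad\rho=e^{-\beta},\quad\pi=1-\rho,\quad x=\beta d,\quad g=g_{ij}.$$
Sums over $m$ run over $2,4,8,\dots$. For real $u$, define
$$h(u)=\sum_{k\ge0}\frac{g(2^ku)^2}{2^{k+1}},\qquad\varphi(u)=(1-\rho^d)\sum_m\frac{\rho^{mu-2d}}m.$$
Then $h(1)=r_{ij}$, and
$$2h(u)-h(2u)=g(u)^2,\qquad2\varphi(u)-\varphi(2u)=(1-\rho^d)\rho^{2u-2d}.\tag{5}$$
On $[d,\infty)$ the function $g+\varphi$ also satisfies the first equation in (5). That equation has only one bounded solution, so $h=g+\varphi$ there.

For integers $\ell\ge d+1$, put
$$\kappa(\ell)=2g(\ell)-g(\ell-1)-g(\ell+1)=\pi^2\rho^{\ell-1-d},$$
$$\nu_0(\ell)=2h(\ell)-h(\ell-1)-h(\ell+1).$$
Taking second differences of $\varphi$ gives
$$\kappa(\ell)-\nu_0(\ell)=(1-\rho^d)\sum_m\frac{\rho^{m(\ell-1)-2d}(1-\rho^m)^2}m\ge0.\tag{6}$$

### 2) Hall's condition in expectation

Let windows start in every integer slot independently with probability $\pi$, and consider cut $0$. Represent the arc $(1-a,b)$ by the *cell* $(a,b)$, where $a,b\ge1$. Its length is $a+b-1$. A function $\nu$ of the length gives this cell the weight $\nu(a+b-1)$. A *down-set* is a set of cells that is closed under decreasing either coordinate. The set $\Gamma=\Gamma_0(W_{ij})$ is a random down-set.

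**Lemma 1.** *Let $\ell_0\ge d+1$. Suppose that for all $\ell\ge\ell_0$ we have $\nu_0(\ell)\ge0$ and, if $d\ge2$, also $\nu_0(\ell)\ge g(\ell)\kappa(\ell)$. Define*
$$\nu(\ell)=\nu_0(\ell)\mathbb 1\{\ell\ge\ell_0\}+\frac{g(\ell_0-1)^2}{d+1}\mathbb 1\{\ell=d+1\}.$$
*Then $\nu(\Omega)\ge\Pr\{\Gamma\subseteq\Omega\}$ for every finite down-set $\Omega$, and*
$$\|\nu\|:=\sum_\ell\nu(\ell)=h(\ell_0)-h(\ell_0-1)+\frac{g(\ell_0-1)^2}{d+1}.\tag{7}$$

*Proof.* Equation (7) follows by telescoping.

The function $D(\Omega)=\nu(\Omega)-\Pr\{\Gamma\subseteq\Omega\}$ is submodular. By time reversal it is invariant under the transposition $(a,b)\mapsto(b,a)$. Hence $2D(\Omega)\ge D(\Omega\cap\Omega^{\top})+D(\Omega\cup\Omega^{\top})$, and we may assume that $\Omega$ is symmetric. We may also assume that $\Pr\{\Gamma\subseteq\Omega\}>0$.

Let $a^*$ be the least $a$ such that $[1-a:0]$ contains a window. Let $b^*$ be the least $b$ such that $[1:b]$ contains one. These variables are independent, each with distribution function $g$. We split the event $\Gamma\subseteq\Omega$ according to $A^*=\max\{a^*,b^*\}$.

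*Values $A^*<\ell_0$.* These have total probability $g(\ell_0-1)^2$. Any arc $(s,s+d+1)$ lies in the link formed by the last window that starts by slot $s$ and the next window. So $\Gamma$, and hence $\Omega$, contains all $d+1$ cells of length $d+1$. The second term of $\nu$ therefore pays for these values.

*Values $A^*=A\ge\ell_0$.* Let $S_A=\{(a,b):\max\{a,b\}=A\}$. All its cells have length at least $\ell_0$, so it suffices to prove
$$\Pr\{\Gamma\subseteq\Omega,\ A^*=A\}\le\nu_0(\Omega\cap S_A).\tag{8}$$
Telescoping and (5) give
$$\nu_0(S_A)=2h(A)-2h(A-1)-h(2A)+h(2A-2)=g(A)^2-g(A-1)^2,$$
which equals $\Pr\{A^*=A\}$. By symmetry, $\Omega\cap S_A=\{(A,b),(b,A):b\le w\}$ for some $w\in[0:A]$. For a cell $(a,b)\in S_A$, the interval $[1-a:b]$ is a link with probability $\kappa(a+b-1)$, since two windows must start at specified slots with no start between them.

Suppose that $w\ge d$. Every cell $(a,b)\in S_A\setminus\Omega$ has $a,b\ge d+1$. If it is a link, then it is the only link across the cut, $A^*=A$, and $\Gamma\not\subseteq\Omega$. These events are disjoint for different cells. The left side of (8) is thus at most $\nu_0(S_A)-\kappa(S_A\setminus\Omega)$, and (8) follows from (6).

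Suppose that $w<d$. If $\Gamma\subseteq\Omega$ and $a^*=A\ge b^*$, then the first link across the cut is a cell $(A,b)$ with $b\le w$. Whether such a cell is a link depends only on starts in slots up to $0$, so it is independent of $b^*$. Adding the transposed case, the left side of (8) is at most
$$2g(A)\sum_{b=1}^w\kappa(A+b-1)\le2\sum_{b=1}^w\nu_0(A+b-1)=\nu_0(\Omega\cap S_A).$$
For $d\ge2$ this uses the hypothesis and the monotonicity of $g$. For $d=1$ the sums are empty. ∎

### 3) The case $d=1$

Take $\ell_0=2$. By (6), the ratio $\nu_0(\ell)/\kappa(\ell)$ increases with $\ell$, so it is enough to check $\nu_0(2)\ge0$. Since $g(1)=0$, we have $h(2)=2h(1)$, and so $\nu_0(2)=h(1)+h(2)-h(3)$. Convexity of $\varphi$ and (5) give
$$\varphi(1)+\varphi(2)-\varphi(3)\ge2\varphi(3/2)-\varphi(3)=\pi\rho,$$
while $g(1)+g(2)-g(3)=-\pi\rho$. Hence Lemma 1 applies, and $\|\nu\|=h(2)-h(1)=r_{i2}$.

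### 4) The case $x\le1/8$

Take $\ell_0=8d+1$, and write $L=\ell-1\ge8d$. The condition $\nu_0(\ell)\ge g(\ell)\kappa(\ell)$ says that (6) is at most $\rho^{\ell-d}\kappa(\ell)$. Since $1-\rho^d\le x$ and $1-\rho^m\le m\pi$, it suffices that
$$xe^\beta\sum_mm\rho^{(m-2)L}\le1.$$
For $m\ge4$,
$$m\rho^{(m-2)L}\le m\rho^{mL/2}\le4\sum_{m/4<k\le m/2}\rho^{kL}.$$
The sum over all $m$ is therefore at most $2+4/(\beta L)$. As $e^\beta(2x+4d/L)\le\frac34e^{1/8}<1$, Lemma 1 applies.

To estimate (7), use $g(8d+1)-g(8d)\le\pi$, $g(8d)\le7x$ and $(1-\rho^m)/m\ge\beta\rho^m$. These give
$$\|\nu\|\le\pi-(1-e^{-x})\beta\sum_me^{-9mx}+49\beta x.$$
Also $\sum_me^{-9mx}\ge\sum_{m\le1/x}(1-9mx)\ge\log_2(1/x)-19$, and $\beta=\pi(1+O(x))$. Hence
$$\|\nu\|\le\pi\big(1-x\log_2(1/x)+O(x)\big).$$

Corollary 2 needs a matching estimate of $r_{ij}$. Let $u$ be the power of two in $(d,2d]$, and put $y=\beta u\in(x,2x]$. Then $r_{ij}=h(u)/u$. We have $g(u)\ge y-x-x^2/2$, and
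$$\varphi(u)\ge(1-e^{-x})\Big(1-\sum_m\min\{y,1/m\}\Big)\ge(1-e^{-x})\big(1-y\log_2(1/y)-2y\big).$$
Adding these and dividing by $u$ yields
$$r_{ij}\ge\pi\big(1-x\log_2(1/x)-O(x)\big).\tag{9}$$

### 5) From one chunk to the library

Send the first chunks uncoded, at rate $\sum_i\pi_{i1}$. Treat each $j\ge2$ separately. Let $\nu_i$ be the weights constructed above for $W_{ij}$; in both cases $\|\nu_i\|\le1$. For the users who join in $[T]$, give each arc inside $[T+d]$ the weight $\mu(s,u)=\sum_i\nu_i(u-s)$.

Extend the arrivals to all integer slots. This does not change $\Gamma_t(c)$ for a chunk that belongs to $\mathcal C_t$ in the original pattern. For a down-set $\Omega$ of arcs inside $[T+d]$ that cross cut $t$, let $Y_t(\Omega)$ count the files $i$ with $\Gamma_t(W_{ij})\subseteq\Omega$. This is a sum of $N$ independent indicators, and its mean is at most $\mu(\Omega)$ by Lemma 1.

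Add $\max_\Omega(Y_t(\Omega)-\mu(\Omega))^+$ to the weight of each arc $(t,t+1)$. Every nonempty union in (2) is a down-set containing this arc, so the resulting weights are feasible. Each $Y_t(\Omega)$ has variance at most $N/4$, and the number of pairs $(t,\Omega)$ depends only on $T$ and $B$. The expected added weight is therefore at most $C_{T,B}\sqrt N$ for some constant $C_{T,B}$.

Apply Theorem 1 separately to successive groups of $T$ arrival slots. The rate for index $j$ is at most
$$\sum_i\|\nu_i\|+\frac{BN+C_{T,B}\sqrt N}T.$$
The last term is $o(N)$ if $T$ tends to infinity sufficiently slowly with $N$. Summing over $j$ proves both parts. ∎

## Appendix C: Proof of Theorem 3

*Marks of one chunk.* Fix $W_{ij}$, and write $\theta=\theta_{ij}$, $\pi=\pi_{ij}$ and $\sigma=e^{-\lambda_{i1}}$. The marks up to slot $f$ depend only on users who joined by slot $f$. If $f$ is marked, the later marks depend only on users who join after $f$. The marks thus form a renewal process.

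Let $G$ be the gap after a mark at $f$. If the next user of file $i$ joins in slot $f+y$ with $y\le\theta$, then $G=y$. With probability $\sigma^\theta$ there is no such user. The next mark then occurs $j-1$ slots after the first later arrival who reaches chunk $j$. Therefore
$$\mathbb EG=\frac{1-\sigma^\theta}{1-\sigma}+\sigma^\theta\Big(\frac1\pi+j-1\Big),\qquad\Pr\{G>v\}=\sigma^{\min\{v,\theta\}}\quad(0\le v<j).$$
The gap distribution is aperiodic, so the probability that slot $t$ is marked tends to $1/\mathbb EG$. We work in this limit, since the transient does not affect the average rate.

Let $I$ consist of $j$ consecutive slots. For $E\subseteq I$, let $\psi_i(E)$ be the probability that $E$ contains a mark. Suppose that $s\in E$ is marked and that $E$ has $v$ slots after $s$. Any later mark in $I$ must come from rule (a). So $s$ is the last mark in $E$ if nobody joins file $i$ in those $v$ slots. It is also the last if nobody joins file $i$ in $[s+1:s+\theta]$. Decomposing by the last mark gives
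$$\psi_i(E)\ge\frac1{\mathbb EG}\sum_{v=0}^{|E|-1}\sigma^{\min\{v,\theta\}},$$
with equality for $E=I$.

Since $(1-\sigma^\theta)/(1-\sigma)=\sigma^\theta\eta_i(\theta)$, the value for $E=I$ is $jR_{ij}(\theta)$. The summands are non-increasing, so
$$\psi_i(I)=jR_{ij}(\theta),\qquad\psi_i(E)\ge|E|R_{ij}(\theta)\quad\text{for all }E\subseteq I.\tag{10}$$

*Cost of Step 3.* Join each $j$th chunk marked in $I$ to the $K_j$ equations of every slot of $I$ in which it is marked. Let $n_E$ count those chunks whose marks in $I$ all lie in $E$. By the defect form of Hall's theorem, a maximum matching leaves $\max_{E\subseteq I}(n_E-K_j|E|)$ chunks unmatched. By (10),
$$\mathbb En_E=\sum_i\big(\psi_i(I)-\psi_i(I\setminus E)\big)\le K_j|E|.$$
Each $n_E$ is a sum of $N$ independent indicators, and there are $2^j$ sets $E$. Hoeffding's lemma then bounds the expected maximum by $\sqrt{jN(\ln2)/2}$.

The minor corresponding to a maximum matching is a nonzero polynomial of degree at most $N$ in the random coefficients. Over a field of size $q$ it vanishes with probability at most $N/q$, and in that event Step 3 sends at most $N$ chunks. For $q\ge10N^2$, the expected cost of Step 3 is thus at most $\sqrt{jN}$ per slot. Adding $K_j$ and summing over $j$ completes the proof. ∎

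## Appendix D: Proof of Theorem 4

Fix a pattern and a scheme, and condition all entropies on any common randomness. Terms $o(1)$ vanish as $F\to\infty$ and come from Fano's inequality. Define
$$\mu(s,u)=I(X_s;X_u\mid X_{s+1:u-1})\ge0.$$
By the chain rule, the total length is at least
$$\sum_tH(X_t)=H(X_{1:T})+\sum_uI(X_u;X_{1:u-1})\ge n(\mathbf d)+\sum_{s<u}\mu(s,u)-o(1).\tag{11}$$

Fix a cut $t$ and a set $\mathcal C\subseteq\mathcal C_t$, and let $\Omega=\bigcup_{c\in\mathcal C}\Gamma_t(c)$. For each $s\le t$, the arcs of $\Omega$ that start at $s$ are $(s,t+1),\dots,(s,u(s))$ for some $u(s)$. We set $u(s)=t$ if there are none.

*Claim: for each $s\le t$, the interval $[s+1:u(s)]$ contains a window of every $c\in\mathcal C$.*

Take the first window of $c$ that starts after $s$. It exists because $c\in\mathcal C_t$. If it ends by slot $t$, the claim holds. Otherwise it ends at some $u>t$. It then has a predecessor, since some window of $c$ ends by $t$, and this predecessor starts at or before $s$. The link formed by the two windows contains the arc $(s,u)$. Hence $u(s)\ge u$, which proves the claim.

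Let $W_{\mathcal C}$ denote the chunks in $\mathcal C$. The claim gives $H(W_{\mathcal C}\mid X_{s+1:u(s)})=o(1)$. Consequently,
$$\begin{aligned}\mu(\Omega)&=\sum_{s\le t}I(X_s;X_{t+1:u(s)}\mid X_{s+1:t})\\&\ge\sum_{s\le t}I(X_s;W_{\mathcal C}\mid X_{s+1:t})-o(1)\\&=I(X_{1:t};W_{\mathcal C})-o(1)\\&=|\mathcal C|-o(1).\end{aligned}$$
The last step holds because every chunk of $\mathcal C$ has a window inside $[t]$.

There are finitely many constraints, so adding $o(1)$ to each arc $(t,t+1)$ makes $\mu$ feasible for (2). Together with (11), this gives $L^*(\mathbf d)\ge n(\mathbf d)+\Phi(\mathbf d)$. ∎

## Appendix E: Proof of Theorem 6

Let $d=B-1$. Let $\mathcal S_t$ be the set of chunks eventually requested by the users who join in slot $t$, and let $Z_t$ denote their contents. Then $Z_t$ is decodable from $X_{t:t+d}$. Entropies are taken over the library for each fixed pattern, conditioned on any common randomness. Variables with nonpositive indices are empty. Put
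$$\Psi_t=H(Z_{t-d+1:t}\mid X_{t-d+1:t}),\qquad Y_t=(Z_{t-d+1:t},X_{t-d+1:t}).$$
Then
$$\begin{aligned}H(X_{t+1})&\ge I(X_{t+1};Z_{t-d+1:t+1}\mid X_{t-d+1:t})\\&=\Psi_t+H(Z_{t+1}\mid Y_t)-H(Z_{t-d+1:t+1}\mid X_{t-d+1:t+1})\\&\ge\Psi_t-\Psi_{t+1}+|\mathcal S_{t+1}|-I(Z_{t+1};Y_t)-o(1),\end{aligned}\tag{12}$$
where the last step uses that $Z_{t-d+1}$ is decodable from $X_{t-d+1:t+1}$.

Fix an order on all the chunks. Their independence gives
$$I(Z_{t+1};Y_t)\le\sum_{c\in\mathcal S_{t+1}}I(W_c;Y_t\mid W_{<c}).$$
For an online scheme, each term $I(W_c;Y_t\mid W_{<c})$ is determined by the users who joined by slot $t$. It is therefore independent of $\mathcal S_{t+1}$. These terms sum over all chunks to at most $H(Y_t)$, so
$$\mathbb EI(Z_{t+1};Y_t)\le\pi_{\max}\mathbb EH(Y_t).$$
Since $Y_t$ is decodable from $X_{t-d+1:t+d}$, we also have $H(Y_t)\le\sum_{s=t-d+1}^{t+d}H(X_s)+o(1)$.

Let $\bar L$ be the expected total length. Sum (12) over $t\in[0:T-1]$, take expectations, and use $\Psi_T\le NB$. This gives
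$$(1+2d\pi_{\max})\bar L\ge T\sum_{i,j}\pi_{ij}-NB-o(1).$$
Let $F\to\infty$, divide by $T$, and let $T\to\infty$. ∎
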